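# DoCaP: Compressed Pipeline-Parallel Training with Optimal Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication is needed to train a smooth non-convex model whose layers are split across workers. We propose the Doubly Compressed Cascade for Pipelines (DoCaP). The algorithm sends activations and back-propagated gradients through error-compensated replicas. It tracks the expected gradient with same-sample differences, and uses precise messages only for the few samples that measure short displacements. With any $\delta$-contractive compressor, DoCaP finds an $\epsilon$-stationary solution using $\mathcal O(\delta^{-1}\epsilon^{-3})$ messages per link and no per-sample storage. The best previous guarantee we know under these restrictions is $\mathcal O(\epsilon^{-6})$. For activations of dimension $D$, a quantized version sends $\mathcal O(D\epsilon^{-3})$ bits. Once $D$ is at least logarithmic in $1/\epsilon$, we prove a matching $\Omega(D\epsilon^{-3})$ bound for every randomized protocol, even with unlimited local computation and memory. The bounds also match in their linear dependence on the number of workers.

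## 1 Introduction

Pipeline-parallel algorithms train a large model by assigning consecutive groups of layers to different workers. For each sample, activations travel forward along the pipeline and their gradients travel backward. On slow links this traffic dominates the cost of training, which motivates compressing it.

Compression is much better understood under data parallelism. There, the DoCoM algorithm of Yau & Wai (2023) keeps compressed replicas of both the iterate and a gradient tracker, and feeds the tracker with same-sample gradient differences. It attains the optimal $\mathcal O(\epsilon^{-3})$ sample complexity, and the compression ratio enters only lower order terms.

A pipeline poses two further difficulties. Compression errors pass through nonlinear layers, so even an unbiased compressor yields a biased gradient. Moreover, activations change completely with each new sample, leaving error feedback with nothing to track (Rudakov et al., 2024; Xie et al., 2026). Existing remedies store an activation for every training example (Wang et al., 2022) or reuse a sample over consecutive iterations (Kong et al., 2025). To our knowledge, neither the optimal rate nor a communication lower bound has been established. We ask:

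> *How much must the workers of a pipeline communicate to find a stationary solution? Can compression be asymptotically free, as it is under data parallelism?*

We answer the first question with matching bounds, and the second in the negative. Our contributions are as follows.

- We design DoCaP, which carries the double compression and same-sample tracking of DoCoM over to pipelines. It needs $\mathcal O(\epsilon^{-3})$ samples, and its average number of messages per sample is bounded independently of $\epsilon$ (Theorem 3.1).
- We prove a matching lower bound on the number of bits (Theorem 3.2), with no linear-span or zero-respecting restriction. In the worst case, per-sample storage, sample reuse and unbiased compressors cannot improve on DoCaP.
- We determine the price of error propagation. If later layers amplify message errors by a factor $\Lambda$, then $\Theta(\log\Lambda)$ bits per activation coordinate are necessary and sufficient. For $n$ workers with Lipschitz stages, this becomes $\Theta(n)$ on the busiest link.

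**Table 1.** Messages per link needed for $\mathbb E\|\nabla f(\theta)\|^2\le\epsilon^2$. The first three rows display only the dependence on $\epsilon$.

| Algorithms | Messages | Remarks |
|---|---|---|
| AQ-SGD (Wang et al., 2022) | $\mathcal O(\epsilon^{-4})$ | Finite dataset, per-sample storage |
| Clapping-FU (Kong et al., 2025) | $\mathcal O(\epsilon^{-4})$ | No compression on a new sample |
| Clapping-FC (Kong et al., 2025) | $\mathcal O(\epsilon^{-6})$ | Fully compressed |
| SPIDER with repeated compression | $\mathcal O(\delta^{-1}\epsilon^{-3}\log(\Lambda/\epsilon))$ | Direct combination, see Section 2 |
| **DoCaP** | $\mathcal O(\delta^{-1}\epsilon^{-3}\log\Lambda)$ | Theorem 3.1 |
| **Any protocol** | $\Omega(\delta^{-1}\epsilon^{-3}\log\Lambda)$ | Messages of $\mathcal O(\delta D)$ bits, Theorem 3.2 |

**Related Works.** Compressing the difference to a replica appears in CHOCO-SGD (Koloskova et al., 2019) and EF21 (Richtárik et al., 2021). Huang et al. (2022) repeat this step to reach a prescribed precision. Same-sample differences underlie SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019), and our nested snapshots come from SNVRG (Zhou et al., 2018). Telescoping over precisions is the multilevel Monte Carlo principle (Giles, 2008). Hu et al. (2021) apply it to biased oracles and Zukerman et al. (2025) to compressed gradients. DoCaP runs the hierarchy of snapshots and the hierarchy of precisions in one telescoping sum.

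On the lower bound side, Arjevani et al. (2023) show that $\Omega(\epsilon^{-3})$ oracle calls are needed. This does not bound communication, since a worker may process many samples between messages. The bounds of Tsitsiklis & Luo (1987), Huang et al. (2022) and Tyurin (2026) concern workers that share one parameter vector. Our construction follows the practice of hiding a path in a smooth landscape (Vavasis, 1993; Fearnley et al., 2021) and lifting the resulting query problem (Babichenko & Rubinstein, 2017; Babichenko et al., 2019). The new steps are to make each move along the path cost $\epsilon^{-2}$ lookups, and to implement a lookup as an activation.

**Notations.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $[N]=\{1,\dots,N\}$. From Section 3 onward, $\mathcal O$ and $\Omega$ hide only universal constants.

## 2 Problem Setup & Background

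Consider $n\ge2$ workers on a path. Worker $e$ holds a parameter block $\theta_e$ and a stage map $\Phi_e$. It also sees the part of the sample $\zeta$ on which $\Phi_e$ depends, such as the features or the label. With $y_0$ empty, the forward pass is
$$y_e=\Phi_e(y_{e-1},\theta_e;\zeta),\qquad y_1,\dots,y_{n-1}\in\mathbb R^D,\quad y_n\in\mathbb R .$$
We wish to tackle
$$\min_\theta\ f(\theta):=\mathbb E_\zeta[f(\theta;\zeta)],\qquad f(\theta;\zeta):=y_n+r(\theta),\tag{1}$$
where $r(\theta)=\sum_e r_e(\theta_e)$ is a regularizer whose terms are known locally. The dimension of $\theta$ is unrestricted. Let $f^\star=\inf f$ and assume $f(\theta^0)-f^\star\le\Delta$. A random $\theta$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\theta)\|^2\le\epsilon^2$.

The backward pass starts from $u_n=1$. Worker $e$ forms its gradient block $(\partial_{\theta_e}\Phi_e)^\top u_e+\nabla r_e$ and, if $e>1$, sends $u_{e-1}=(\partial_y\Phi_e)^\top u_e$ to its predecessor. A full pass thus transmits $J=2(n-1)$ vectors, denoted $m_1,\dots,m_J$.

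Our first two conditions are the usual ones for variance reduction.

**Assumption 2.1.** For all $\theta,\theta'$, $\ \mathbb E\|\nabla f(\theta;\zeta)-\nabla f(\theta';\zeta)\|^2\le L^2\|\theta-\theta'\|^2$.

**Assumption 2.2.** There is $\sigma>0$ such that, for all $\theta$, $\ \mathbb E\nabla f(\theta;\zeta)=\nabla f(\theta)$ and $\mathbb E\|\nabla f(\theta;\zeta)-\nabla f(\theta)\|^2\le\sigma^2$.

The next condition measures how errors propagate.

**Assumption 2.3.** There are radii $R_1,\dots,R_J$ and $\Lambda\ge2$ with the following property. Run a pass in which each computed vector $m_i$ is replaced, on arrival, by an arbitrary $\widehat m_i$ with $\|\widehat m_i\|\le R_i$. Then $\|m_i\|\le R_i$ for all $i$, and the resulting gradient $\widehat g$ satisfies
$$\|\widehat g-\nabla f(\theta;\zeta)\|^2\le\frac{\Lambda^2\sigma^2}{J}\sum_{i=1}^J\frac{\|\widehat m_i-m_i\|^2}{R_i^2}.$$

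It follows from stagewise Lipschitz conditions. Call a stage *$C$-regular* if, for every $\zeta$, its Jacobian has norm at most $C$ and is $C$-Lipschitz. Except at the last stage, we also require outputs of norm at most $C$.

**Lemma 2.4.** *If all stages are $C$-regular with $C\ge2$, then Assumption 2.3 holds with $\Lambda=\max\{2,\,6nC^{2n}/\sigma\}$.*

The proof is in Appendix A.1. Finally, we allow any contractive compressor, such as top-$k$ with $\delta=k/D$.

**Assumption 2.5.** There is $\delta\in(0,1]$ such that $\mathbb E\|m-\mathcal Q(m)\|^2\le(1-\delta)\|m\|^2$ for all $m\in\mathbb R^D$. Different calls to $\mathcal Q$ use independent randomness.

**Replicas and Repeated Compression.** In DoCoM, the two ends of a link share a replica $\widehat m$ of a vector $m$ and update it by
$$\widehat m\leftarrow\widehat m+\mathcal Q(m-\widehat m).\tag{2}$$
One update per iteration suffices when $m$ moves slowly. An activation does not, so we apply (2) within the lifetime of one sample. Let $\mathrm{Send}_j(m_i)$ start from $\widehat m=0$, apply (2) $j$ times, and project onto the ball of radius $R_i$. Since projection does not increase the error,
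$$\mathbb E\|\mathrm{Send}_j(m_i)-m_i\|^2\le(1-\delta)^jR_i^2.\tag{3}$$

To count bits we use a *net quantizer*. Fix a $\frac12$-net of the unit ball with at most $5^D$ points. When the residual is known to have norm at most $\varrho$, send the nearest point of the net scaled by $\varrho$. This takes at most $3D$ bits and halves $\varrho$, so (3) holds with $\delta=3/4$.

Taking $j$ of order $\delta^{-1}\log(\Lambda/\epsilon)$ makes every pass nearly exact. Running SPIDER on such passes gives the fourth row of Table 1. However, the message length then grows with the target accuracy for every sample.

## 3 Proposed DoCaP Algorithm

The tracker of DoCoM compares gradients at consecutive iterates. These differences are small, and an imprecise pass would drown them. On the other hand, a difference between distant iterates tolerates a coarse pass, and a difference between close iterates needs few samples. DoCaP therefore matches the precision of each pass to the displacement that it measures.

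Let $G_\ell(\theta;\zeta)$ be the gradient returned by a pass that uses $\mathrm{Send}_{j_\ell}$ for all forward and backward vectors, and set $G_{-1}=0$. Each level $\ell=0,\dots,K$ keeps a snapshot $\widehat\theta_\ell$ and a tracker $v_\ell$. Every worker stores only its own block of these vectors.

> **Algorithm 1** DoCaP
>
> 1. **Input:** $\theta^0$; step size $\eta$; integers $T,K$; batch sizes $b_\ell$; precisions $j_\ell$.
> 2. **for** $t=0,\dots,T-1$ **do**
> 3. &emsp;**for** $\ell=0,\dots,K$ in increasing order, if $P_\ell:=2^{K-\ell}$ divides $t$, **do**
> 4. &emsp;&emsp;(Snapshot) Set $\widehat\theta_\ell=\theta^t$ and draw a fresh batch $\mathcal B$ of $b_\ell$ samples.
> 5. &emsp;&emsp;(Tracker) Set $v_\ell=b_\ell^{-1}\sum_{\zeta\in\mathcal B}\big[G_\ell(\widehat\theta_\ell;\zeta)-G_{\ell-1}(\widehat\theta_{\ell-1};\zeta)\big]$.
> 6. &emsp;(Update) Set $g^t=\sum_{\ell=0}^Kv_\ell$ and $\theta^{t+1}=\theta^t-\eta g^t$.
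> 7. **Output:** $\theta^{\mathsf T}$, with a shared index $\mathsf T$ uniform on $\{0,\dots,T-1\}$.

All communication occurs inside $\mathrm{Send}$, whose messages need no acknowledgement. A worker stores $\mathcal O(K+1)$ vectors of the size of its own block. Each sample is discarded after at most two passes.

### 3.1 Main Results

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, 2.3 and 2.5, set*
$$\eta=\frac1{4L},\qquad b_\ell=\lceil4^{K+1}3^{-\ell}\rceil,\qquad j_\ell=\lceil2\delta^{-1}\ln(2^\ell\Lambda)\rceil .$$
*For any $T\ge1$ and $K\ge0$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{8L(f(\theta^0)-f^\star)}{T}+\frac{32\sigma^2}{4^K}.\tag{4}$$
*The algorithm draws $\mathcal O(2^KT+4^K)$ samples and sends $\mathcal O(\delta^{-1}(2^KT+4^K)\log\Lambda)$ messages on each link. The same holds for the net quantizer with $\delta=3/4$.*

**Sample and Communication Complexity.** For $\epsilon\le\sigma$, take $T=\lceil16L\Delta/\epsilon^2\rceil$ and $K=\lceil\log_2(8\sigma/\epsilon)\rceil$. The output is then $\epsilon$-stationary. Define
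$$\mathsf N_\epsilon=\frac{\sigma L\Delta}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}.$$
DoCaP uses $\mathcal O(\mathsf N_\epsilon)$ samples, matching the oracle bound of Arjevani et al. (2023). Each link carries $\mathcal O(\delta^{-1}\mathsf N_\epsilon\log\Lambda)$ messages, or $\mathcal O(D\,\mathsf N_\epsilon\log\Lambda)$ bits with the net quantizer.

**Optimality.** A *protocol* is any randomized interactive procedure in which adjacent workers exchange bits and each worker outputs its own block. A worker knows its stage map completely, as well as the law of $\zeta$, the regularizer and all constants. It does not know the other stage maps. Computation, memory and shared randomness are free, and cost is measured in the worst case.

**Theorem 3.2.** *There is a universal constant $C$ for which the following hold.*

*(a) Let $\Delta_\sigma=\min\{\Delta,\sigma^2/L\}$. Suppose that $\epsilon\le L\Delta_\sigma/(C\sigma)$, that $D,\Lambda\ge C$, and that $D\log\Lambda\ge C\log(\sigma/\epsilon)$. Any protocol that finds an $\epsilon$-stationary solution for all two-worker pipelines satisfying Assumptions 2.1–2.3 sends*
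$$\Omega\Big(D\log\Lambda\cdot\frac{\sigma L\Delta_\sigma}{\epsilon^3}\Big)\ \text{ bits.}$$

*(b) Let $\sigma=L=\Delta=1$, $\epsilon\le1/C$ and $D\ge C\log(n/\epsilon)$. Any protocol that finds an $\epsilon$-stationary solution for all $n$-worker pipelines with $C$-regular stages satisfying Assumptions 2.1 and 2.2 sends $\Omega(nD\epsilon^{-3})$ bits on the first link.*

When $\sigma^2\ge L\Delta$, part (a) matches Theorem 3.1 up to a universal constant. Otherwise the two differ by the factor $L\Delta/\sigma^2$, which does not involve $\epsilon$, $D$ or $\Lambda$.

**Impacts of Compressor and Depth.** If each message has $\mathcal O(\delta D)$ bits, Theorem 3.2 forces the factor $1/\delta$ into the *leading* term of the message count. This separates pipelines from the setting of DoCoM, where the influence of $\delta$ disappears as $\epsilon\to0$. As for depth, Lemma 2.4 gives $\log\Lambda=\mathcal O(n)$ in the setting of part (b). The busiest link therefore needs $\Theta(nD\epsilon^{-3})$ bits.

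**PL Condition.** Restarting gives a faster rate under the Polyak-Łojasiewicz condition.

**Corollary 3.3.** *In addition to the assumptions of Theorem 3.1, suppose $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^\star)$ for all $\theta$, with $0<\mu\le L$. For $\varepsilon\le\Delta/2$, restarted DoCaP reaches $\mathbb Ef(\theta)-f^\star\le\varepsilon$ with*
$$\mathcal O\Big(\frac{\log\Lambda}{\delta}\Big[\frac L\mu\log\frac\Delta\varepsilon+\frac{L\sigma}{\mu^{3/2}\sqrt\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}\Big]\Big)$$
*messages per link.*

### 3.2 Proof of Theorem 3.1

Following the analysis of DoCoM, we keep a negative multiple of $\|g^t\|^2$ in the descent inequality and spend it on the tracking error.

**Lemma 3.4.** *For $\eta\le1/(2L)$,*
$$f(\theta^{t+1})\le f(\theta^t)-\frac\eta2\|\nabla f(\theta^t)\|^2-\frac\eta4\|g^t\|^2+\frac\eta2\|g^t-\nabla f(\theta^t)\|^2 .$$

**Lemma 3.5.** *With the parameters of Theorem 3.1,*
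$$\sum_{t=0}^{T-1}\mathbb E\|g^t-\nabla f(\theta^t)\|^2\le6L^2\eta^2\sum_{t=0}^{T-1}\mathbb E\|g^t\|^2+\frac{32\sigma^2T}{4^K}.$$

The proofs are in Appendices A.2 and A.3. Sum Lemma 3.4 over $t$ and insert Lemma 3.5. As $6L^2\eta^2=3/8\le1/2$, the total coefficient of $\sum_t\mathbb E\|g^t\|^2$ is nonpositive. Dividing by $\eta T/2$ gives (4).

Level $\ell$ is refreshed $\lceil T/P_\ell\rceil$ times, and $b_\ell\le8\cdot4^K3^{-\ell}$. It therefore draws at most $8(2^KT+4^K)(2/3)^\ell$ samples. Each of them costs at most $4j_\ell=\mathcal O(\delta^{-1}(\ell+\log\Lambda))$ messages per link. Summing over $\ell$ proves both counts. The compressor enters only through (3), so the argument also covers the net quantizer. ∎

**Proof of Corollary 3.3.** Suppose run $s$ starts with expected gap at most $\Delta_s=2^{-s}\Delta$. Use $T=\lceil16L/\mu\rceil$ and the least $K\ge0$ with $4^K\ge64\sigma^2/(\mu\Delta_s)$. By (4), the output satisfies $\mathbb E\|\nabla f\|^2\le\mu\Delta_s$, so its expected gap is at most $\Delta_{s+1}$. Since $2^K\le1+16\sigma/\sqrt{\mu\Delta_s}$, adding the costs of the runs with $\Delta_s>\varepsilon$ gives the claim. ∎

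### 3.3 Proof of Theorem 3.2

We build an objective whose stationary points reveal the end of a hidden path. The path is stored in a table that takes many lookups to follow. The first worker then receives the addresses of the table entries, and the other workers receive the memory.

**A Hidden Path.** By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm k^{-1/2}\}^k$ with $|\mathcal C|\ge e^{k/8}$ and pairwise Euclidean distances at least $1$. Fix $c_0\in\mathcal C$. A *path* is a sequence $c=(c_1,\dots,c_H)\in\mathcal C^H$. The variable is $x=(s,x_1,\dots,x_H)\in\mathbb R\times(\mathbb R^k)^H$, and $x_0:=c_0$ is a constant.

Fix a smooth nonincreasing $S$ with $S=1$ on $(-\infty,0]$, $S=0$ on $[1,\infty)$ and $|S'|\le2$. Write $S_{a,b}(s)=S(\frac{s-a}{b-a})$. For $z\in\mathbb R^k$ and $v\in\mathcal C$, define
$$\chi(z)=S_{\frac1{16},\frac18}(\|z\|),\quad\chi^+(z)=S_{\frac18,\frac14}(\|z\|),\quad\omega(z)=S_{2,3}(\|z\|),\quad h(z;v)=\omega(z)\big(16-\|z-v\|^2\big).$$
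Note that $0\le h\le16$. The coordinate $s$ acts as a clock, through the following functions.

- The partition of unity $\pi_0=S_{0,1}$, $\ \pi_t=S_{t,t+1}-S_{t-1,t}$ for $0<t<H$, and $\pi_H=1-S_{H-1,H}$.
- The windows $w_t(s)=S_{\frac12,\frac34}(|s-t-\frac12|)$ for $0\le t<H$, which equal $1$ on $[t,t+1]$.
- The ramp $\rho(s)=\int_0^sS_{H,H+1}$, which equals $s$ for $s\le H$ and never exceeds $H+1$.

With $\Gamma(x)=\sum_{t=0}^H\pi_t(s)\chi(x_t-c_t)$, let
$$\begin{aligned}F_c(x)={}&s-2\rho(s)\Gamma(x)+\sum_{t=1}^H(\|x_t\|-1)_+^2\\&-2^{-9}\sum_{t=0}^{H-1}w_t(s)\Big[\chi^+(x_t-c_t)\,h(x_{t+1};c_{t+1})+\chi^+(x_{t+1}-c_{t+1})\,h(x_t;c_t)\Big].\end{aligned}\tag{5}$$
The clock is pushed forward on the path and backward off it. The second line makes a correct block pull both of its neighbors onto the path, which rules out intermediate equilibria.

**Lemma 3.6.** *We have $F_c(0)-\inf F_c\le3H$. Moreover, $\|\nabla F_c(x)\|<2^{-12}$ implies $\|x_H-c_H\|<1/8$.*

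**A Table of Weak Hints.** Let $1/\beta\ge2$ be an integer and let $M$ be a multiple of $2/\beta$. A *table* $Z$ has one *record* for each $(t,v)\in\{0,\dots,H\}\times\mathcal C$. The record consists of a flag $z^0_{t,v}\in\{\pm1\}$ and two arrays $z^+_{t,v},z^-_{t,v}\in\{\pm1\}^{k\times M}$. We omit $z^-$ at $t=0$ and $z^+$ at $t=H$, and write $|Z|$ for the number of entries.

The table *encodes* $c$ if the following hold.

- Each *true* record $(t,c_t)$ has flag $+1$, and row $i$ of $z^\pm_{t,c_t}$ has mean $\beta\sqrt k\,[c_{t\pm1}]_i\in\{\pm\beta\}$.
- Every other record has flag $-1$ and rows of mean zero.

**Lemma 3.7.** *Let $q=\lfloor k/(16\beta^2)\rfloor\ge1$ and $Q=Hq$. Suppose $100H^2Q\le e^{k/16}$ and $M\ge20kH|\mathcal C|Q^2$. A randomized decision tree that outputs $c_H$ with probability at least $1/2$ on every table encoding a path has depth at least $Q$.*

**From Tables to Pipelines.** Let $N\ge(n-1)|Z|$. Given pointers $X\in[N^{256}]^N$ and a memory $Y\in\{\pm1\}^{N\times N^{256}}$, call the signs $Y_{\alpha,X_\alpha}$, $\alpha\in[N]$, the *shares*. Assign disjoint groups of $n-1$ shares to the table entries. Let $Z(X,Y)$ be the table in which each entry is the product of its group.

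**Lemma 3.8.** *Let $A:=\sqrt k/\beta\ge H$, $\tau\in(0,\frac12]$, $D\ge48$ and $D'=\lfloor D/12\rfloor-1$. Suppose $N^{257}\le\tau^{-D'}$. There is an $n$-worker pipeline in which worker 1 holds all trainable parameters $x$, the map $\Phi_1$ is determined by $X$, and $\Phi_2,\dots,\Phi_n$ are determined by $Y$. The regularizer and the law of $\zeta$ do not depend on $(X,Y)$. For a universal $C_1\ge2$:*

1. *If $Z(X,Y)$ encodes $c$, then $\mathbb Ef(x;\zeta)=F_c(x)$.*
2. *Each $\nabla f(\cdot;\zeta)$ is $C_1A$-Lipschitz, and $\|\nabla f(x;\zeta)-\nabla r(x)\|\le C_1A$.*
3. *$\Phi_1$ is $C_1$-regular, and $\Phi_2,\dots,\Phi_{n-1},\Phi_n/A$ are $C_1\tau^{-2}$-regular.*

The three lemmas are proved in Appendix B. We also use the following lifting theorem, in its form for search problems.

**Theorem 3.9** (Göös, Pitassi & Watson, 2020). *There is a constant $C_0$ such that the following holds for all sufficiently large $N$. Consider any search problem whose input is the vector of shares $(Y_{\alpha,X_\alpha})_{\alpha\in[N]}$. Suppose two parties holding $X$ and $Y$ solve it on every input, with probability at least $3/4$, using $\mathsf B$ bits. Then a randomized decision tree solves it with probability at least $1/2$ by reading at most $C_0(1+\mathsf B/\log N)$ shares.*

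**Choice of Parameters.** Set $\gamma=2^{14}\epsilon$, $\lambda=\sigma/L$, $\bar A=\sigma/(C_1\gamma)$ and
$$k=\lceil96\ln\bar A\rceil,\qquad\frac1\beta=\Big\lfloor\frac{\bar A}{\sqrt k}\Big\rfloor,\qquad H=\Big\lfloor\frac{L\Delta_\sigma}{3C_1\gamma\sigma}\Big\rfloor,$$
where $\Delta_\sigma=1$ in part (b). Recall that $L\Delta_\sigma\le\sigma^2$. For large $C$, the condition on $\epsilon$ makes $\bar A$ large and gives $\bar A/2\le A\le\bar A$ and $1\le H\le\bar A/3$. Hence $100H^2Q\le\bar A^6\le e^{k/16}$ and
$$Q=H\lfloor A^2/16\rfloor=\Omega(\sigma L\Delta_\sigma/\epsilon^3).$$
Take the least $M$ allowed by Lemma 3.7. Since $|\mathcal C|\le2^k$, we have $|Z|\le\bar A^{\mathcal O(1)}$.

Let $\tau=C_1\sqrt{2/\Lambda}$ in part (a), so that $\log(1/\tau)=\Theta(\log\Lambda)$. Let $\tau=1/2$ in part (b). Put $N=\lfloor\tau^{-D'/257}\rfloor$. The conditions on $D$ ensure that $N\ge(n-1)|Z|$ and $\log N=\Omega(D\log(1/\tau))$.

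In the pipeline of Lemma 3.8, substitute $x=\theta/\lambda$, multiply $\Phi_n$ and $r$ by $\gamma\lambda$, and start from $\theta^0=0$. Since $C_1\gamma A\le\sigma$, item 2 gives Assumptions 2.1 and 2.2. If $Z(X,Y)$ encodes a path, the initial gap is at most $3\gamma\lambda H\le\Delta$. In part (b), $\lambda=1$ and $\gamma A\le1$, so all stages are $4C_1$-regular.

In part (a), take $R_1=C_1$ and $R_2=C_1\gamma\lambda A\tau^{-2}$, and write $\xi_i=\|\widehat m_i-m_i\|/R_i$. By item 3,
$$\|\widehat g-\nabla f(\theta;\zeta)\|\le\frac{C_1}\lambda\big(R_2\xi_2+R_2R_1\xi_1\big)\le C_1^2\sigma\tau^{-2}(\xi_1+\xi_2)=\frac{\Lambda\sigma}2(\xi_1+\xi_2).$$
This gives Assumption 2.3.

**The Reduction.** Suppose a protocol sends at most $\mathsf B$ bits on the first link. The holder of $X$ simulates worker 1 and the holder of $Y$ simulates all other workers. They stop after $\mathsf B$ bits on inputs outside the class.

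If $Z(X,Y)$ encodes $c$, Markov's inequality gives $\|\nabla f(\theta)\|\le2\epsilon$ with probability at least $3/4$. In that case $\|\nabla F_c(\theta/\lambda)\|\le2^{-13}$. By Lemma 3.6, worker 1 can round its last block to $c_H$ and announce it with $k$ more bits. On tables that encode no path, we accept any answer.

Theorem 3.9 now gives a decision tree that reads at most $C_0(1+(\mathsf B+k)/\log N)$ shares. We simulate it on a table $Z$ with random shares. Unassigned shares, and the first $n-2$ shares requested in each group, are answered by coin flips. An entry of $Z$ is read only when the last share of its group is requested. Lemma 3.7 therefore yields
$$C_0\Big(1+\frac{\mathsf B+k}{\log N}\Big)\ge(n-1)Q .$$
Since $N\ge|\mathcal C|$, we have $k=\mathcal O(\log N)$. As $Q$ is large, $\mathsf B=\Omega(nQD\log(1/\tau))$. This proves both parts. ∎

## 4 Conclusions

We have shown that pipeline-parallel training has communication complexity $\Theta(D\epsilon^{-3})$ bits per link, and that DoCaP attains it with an optimal number of samples. The dependence on error amplification and on depth is also tight.

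Three questions remain. Our bounds differ by $L\Delta/\sigma^2$ when the noise is small. The later stages of our hard instance contain $\Lambda^{\mathcal O(D)}$ frozen weights, which is polynomial in $1/\epsilon$ only at the smallest admissible widths, so specific architectures may allow cheaper protocols. Finally, we have not evaluated DoCaP numerically.

## A Missing Proofs from Sections 2 and 3.2

### A.1 Proof of Lemma 2.4

Use radius $C$ for the forward vectors and $C^{n-e}$ for $u_e$. Regularity keeps each computed vector within its radius. Let $\xi=\max_i\|\widehat m_i-m_i\|/R_i$. Write $y_e,u_e$ for the vectors of the exact pass and $\widehat y_e,\widehat u_e$ for those received.

Going forward, $\|\widehat y_e-y_e\|\le C\|\widehat y_{e-1}-y_{e-1}\|+C\xi$, so $\|\widehat y_e-y_e\|\le2C^e\xi$. Let $d_e=\|\widehat u_e-u_e\|$, with $d_n=0$. The Jacobian-vector product at worker $e$ has error at most
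$$Cd_e+C\cdot2C^{e-1}\xi\cdot C^{n-e}=Cd_e+2C^n\xi .$$
Hence $d_{e-1}\le Cd_e+3C^n\xi$, which gives $d_e\le3C^{2n-e}\xi$. Each gradient block thus has error at most $4C^{2n}\xi$. The total squared error is at most $16nC^{4n}\xi^2$. Bounding $\xi^2$ by the sum of the squared relative errors and using $J\le2n$ proves the claim. ∎

### A.2 Proof of Lemma 3.4

By Jensen's inequality, $f$ is $L$-smooth. Therefore
$$f(\theta^{t+1})\le f(\theta^t)-\eta\langle\nabla f(\theta^t),g^t\rangle+\tfrac{L\eta^2}2\|g^t\|^2.$$
Now apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $L\eta\le1/2$. ∎

### A.3 Proof of Lemma 3.5

By (3) and Assumption 2.3, for all $\theta$ and $\zeta$,
$$\mathbb E_{\mathcal Q}\|G_\ell(\theta;\zeta)-\nabla f(\theta;\zeta)\|^2\le\Lambda^2\sigma^2e^{-\delta j_\ell}\le\sigma^24^{-\ell}.\tag{6}$$
Let $\bar G_\ell(\theta)$ be the mean of $G_\ell(\theta;\zeta)$ over both the sample and the compressor. Fix $t$, and let $t_\ell=P_\ell\lfloor t/P_\ell\rfloor$ be the last refresh time of level $\ell$. Then $t_0\le\dots\le t_K=t$. Define
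$$e^t_\ell=v_\ell-\bar G_\ell(\theta^{t_\ell})+\bar G_{\ell-1}(\theta^{t_{\ell-1}}),$$
omitting the last term when $\ell=0$. Telescoping cancels the bias of every level but the finest:
$$g^t=\bar G_K(\theta^t)+\sum_{\ell=0}^Ke_\ell^t,\qquad\|\bar G_K(\theta^t)-\nabla f(\theta^t)\|^2\le\sigma^24^{-K}.\tag{7}$$

The errors $e^t_0,\dots,e^t_{\ell-1}$ and both snapshots are determined before the batch of $e_\ell^t$ is drawn. Given this past, $e^t_\ell$ is an average of $b_\ell$ independent centered vectors. The errors of different levels are therefore uncorrelated.

Assumption 2.2 and (6) give $\mathbb E\|e_0^t\|^2\le4\sigma^2/b_0$. For $\ell\ge1$, split the same-sample difference into two compression errors and an exact gradient difference. Assumption 2.1 and (6) give
$$\mathbb E\|e^t_\ell\|^2\le\frac{15\sigma^24^{-\ell}+3L^2\,\mathbb E\|\theta^{t_\ell}-\theta^{t_{\ell-1}}\|^2}{b_\ell}.$$
Since $t_\ell-t_{\ell-1}\in\{0,P_\ell\}$,
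$$\|\theta^{t_\ell}-\theta^{t_{\ell-1}}\|^2\le P_\ell\eta^2\sum_{s=t_{\ell-1}}^{t_\ell-1}\|g^s\|^2.$$
Each index $s$ appears on the right for at most $P_\ell$ values of $t$. Moreover,
$$\sum_\ell\frac{P_\ell^2}{b_\ell}=4^K\sum_\ell\frac{4^{-\ell}}{b_\ell}\le\frac14\sum_{\ell\ge0}\Big(\frac34\Big)^\ell=1 .$$
It follows that
$$\sum_t\mathbb E\Big\|\sum_\ell e_\ell^t\Big\|^2\le3L^2\eta^2\sum_t\mathbb E\|g^t\|^2+15\sigma^24^{-K}T.$$
Combining this with (7) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ proves the lemma. ∎

## B Missing Proofs from Section 3.3

### B.1 Proof of Lemma 3.6

We have $F_c(0)\le0$ and $0\le\Gamma\le1$. For $s\le0$, $\Gamma=1$ and $s-2\rho\Gamma=-s\ge0$. For $s\ge0$, $s-2\rho\Gamma\ge-\rho\ge-(H+1)$. At most two windows are nonzero at any $s$, so the second line of (5) is at least $-1/8$. This gives the first claim.

**Forces on the blocks.** Fix $t\ge1$ with $\|x_t-c_t\|\ge1/16$, and move $x_t$ at unit speed toward $c_t$. The functions $\chi(x_t-c_t)$ and $\chi^+(x_t-c_t)$ do not decrease. If $\|x_t\|\ge1$, the norm $\|x_t\|$ decreases at rate at least $(\|x_t\|-1)/(\|x_t\|+1)$. Hence $\omega(x_t)$ and $h(x_t;c_t)$ do not decrease, and $(\|x_t\|-1)_+^2$ does not increase. Since $\rho\pi_t\ge0$ for $t\ge1$, no term of (5) increases.

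If $\|x_t\|\le2$, then $h(x_t;c_t)$ grows at rate $2\|x_t-c_t\|\ge1/8$. If $\|x_t\|>2$, then $(\|x_t\|-1)^2$ falls at rate at least $2/3$.

Now assume $\|\nabla F_c(x)\|<2^{-12}$ and $s\in[t,t+1]$ with $0\le t<H$, so that $w_t(s)=1$. Suppose one of $x_t,x_{t+1}$ is within $1/8$ of its codeword. Its factor $\chi^+$ then equals $1$. The other block must be within $1/16$ of its codeword, since otherwise the motion above would decrease $F_c$ at rate at least $2^{-12}$. This conclusion is automatic for $x_0$. Applying the implication in both directions gives
$$\chi(x_t-c_t)=\chi(x_{t+1}-c_{t+1})\in\{0,1\}.$$

**Force on the clock.** Only $\pi_t$ and $\pi_{t+1}$ are nonzero on $[t,t+1]$. Thus $\Gamma\in\{0,1\}$ and $\partial_s\Gamma=0$ at $x$. The same holds when $s\le0$.

At most one window has a nonzero derivative at $s$, and that derivative has size at most $8$. The second line of (5) therefore contributes at most $2^{-9}\cdot8\cdot32=1/2$ to $\partial_sF_c$. If $s\le H$, we obtain $|\partial_sF_c|\ge|1-2\Gamma|-1/2=1/2$, a contradiction.

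So $s>H$, where $\Gamma=\chi(x_H-c_H)$. If $\|x_H-c_H\|\ge1/8$, then $\Gamma=0$ and again $\partial_sF_c\ge1/2$. ∎

### B.2 Proof of Lemma 3.7

Draw $c_1,\dots,c_H$ independently and uniformly from $\mathcal C$. Then draw each row independently and uniformly subject to its prescribed mean. By averaging, it suffices to show that a deterministic tree of depth less than $Q$ succeeds with probability at most $1/5$.

We may assume that the tree never reads an entry twice. We also let it finish by reading the flag of the record $(H,\text{output})$, unless it has already done so. It now makes at most $Q$ reads.

**Passing to independent entries.** Successive reads in one row sample without replacement. Replacing them by independent signs with the same mean changes their law by at most $Q^2/M$ in total variation. There are $2kH|\mathcal C|$ rows, so the total change is at most $1/10$. Let $\mathbb P$ denote the model with independent entries given $c$.

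**Some step must be fast.** For $t\ge1$, let $\nu_t$ be the time of the first read in a true record of layer at least $t$. Let $\nu_0=0$. Success implies $\nu_H\le Hq$, so one of the events
$$\mathcal E_t=\{\nu_t\le Q,\ \ \nu_t-\nu_{t-1}\le q\},\qquad t\in[H],$$
must occur.

**Each step is unlikely to be fast.** Fix $t$. Define $\mathbb P_0$ like $\mathbb P$ with two changes: all records in layers at least $t$ are generated as untrue records, and the array $z^+_{t-1,c_{t-1}}$ is unbiased. Under $\mathbb P_0$ the table is independent of $c_t,\dots,c_H$. Hence $\mathbb P_0(\mathcal E_t)\le Q/|\mathcal C|$.

Given $c$, the event $\mathcal E_t$ is decided by the answers received before time $\nu_t$. For these answers, the two models differ only in the array $z^+_{t-1,c_{t-1}}$. On $\mathcal E_t$, at most $q$ entries of that array are read before $\nu_t$.

Let $\Pi$ be the product of the factors $1+\beta\sqrt k\,[c_t]_i\,z$ over the reads of that array before $\nu_t$, stopped after $q$ factors. Here $i$ is the row and $z$ is the sign read. On $\mathcal E_t$, this product is the likelihood ratio of the two models. Under $\mathbb P_0$ each factor has conditional second moment $1+\beta^2$, so $\mathbb E_0\Pi^2\le(1+\beta^2)^q\le e^{k/16}$. By Cauchy–Schwarz,
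$$\mathbb P(\mathcal E_t)=\mathbb E_0[\Pi\,\mathbf 1_{\mathcal E_t}]\le\sqrt{e^{k/16}\,Q\,e^{-k/8}}\le\frac1{10H}.$$
A union bound over $t$, together with the total variation error, gives success probability at most $1/5$. ∎

### B.3 Proof of Lemma 3.8

**Sample losses.** Let $\zeta=(i,j)$ be uniform on $[k]\times[M]$. Put $w_{t,+}=w_t$ and $w_{t,-}=w_{t-1}$, and drop all terms that refer to layer $-1$ or $H+1$. Define
$$\begin{aligned}\psi^\pm_{t,v}(x;\zeta)&=-2^{-8}A\,w_{t,\pm}(s)\,\chi^+(x_t-v)\,\omega(x_{t\pm1})\,[x_{t\pm1}]_i,\\ \psi^0_{t,v}(x)&=-\mathbf 1_{\{t\ge1\}}\,\rho(s)\pi_t(s)\chi(x_t-v)-2^{-10}\sum_\pm w_{t,\pm}(s)\,\chi^+(x_t-v)\,\omega(x_{t\pm1})\big(15-\|x_{t\pm1}\|^2\big),\\ r(x)&=s-2\rho(s)\pi_0(s)+\sum_{t=1}^H(\|x_t\|-1)_+^2+\sum_{t,v}\psi^0_{t,v}(x).\end{aligned}$$
Let $z^\pm_{t,v}(\zeta)$ be entry $(i,j)$ of the corresponding array, and let $z^0_{t,v}(\zeta)$ be the flag. Our pipeline will compute
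$$f(x;\zeta)=r(x)+\sum_{t,v}\ \sum_{*\in\{0,+,-\}}z^*_{t,v}(\zeta)\,\psi^*_{t,v}(x;\zeta).\tag{8}$$

Suppose the table encodes $c$. Then $1+z^0_{t,v}=2\cdot\mathbf 1_{\{v=c_t\}}$, and $A\beta=\sqrt k$ gives
$$\mathbb E\big[A\,z^\pm_{t,v}(\zeta)\,[x_{t\pm1}]_i\big]=\mathbf 1_{\{v=c_t\}}\langle c_{t\pm1},x_{t\pm1}\rangle .$$
For a unit vector $v$ we have $15-\|z\|^2+2\langle v,z\rangle=16-\|z-v\|^2$. The expectation of (8) is therefore (5), which is item 1.

**Locality.** Define
$$\varphi_{t,v}(x)=S_{\frac54,\frac32}(|s-t|)\,S_{\frac14,\frac13}(\|x_t-v\|),$$
with $|s-t|$ replaced by $(H-s)_+$ when $t=H$. Then $\varphi_{t,v}=1$ wherever some $\psi^*_{t,v}$ is nonzero. For records whose layers are congruent modulo $4$, the functions $\varphi_{t,v}$ have disjoint supports. Hence at most four records contribute near any point.

Since $H\le A$, each $\psi^*_{t,v}$ and its first two derivatives have norm $\mathcal O(A)$. The remaining terms of $r$ have an $\mathcal O(1)$-Lipschitz gradient. This proves item 2.

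**The first stage.** The unit ball of $\mathbb R^{D'}$ contains at least $\tau^{-D'}$ points at pairwise distance at least $\tau$. Assign a distinct such point $\mathsf p_{\alpha,l}$ to each cell $(\alpha,l)$ of $Y$. If a table entry has share indices $\alpha_1,\dots,\alpha_{n-1}$, define its address as
$$\sum_{e=1}^{n-1}(\tau/32)^{e-1}\,\mathsf p_{\alpha_e,X_{\alpha_e}}.$$
The address depends only on $X$, has norm at most $2$, and lies within $\tau/16$ of its first term. Write $\mathrm{addr}^*_{t,v}(\zeta)$ for the address of $z^*_{t,v}(\zeta)$.

The activation has twelve slots $(p,a)\in\mathbb R^{D'}\times\mathbb R$, one for each residue of $t$ modulo $4$ and each type $*$. Unused coordinates are zero. The map $\Phi_1$ fills a slot with
$$p=\sum_{t,v}\varphi_{t,v}(x)\,\mathrm{addr}^*_{t,v}(\zeta),\qquad a=\frac1A\sum_{t,v}\psi^*_{t,v}(x;\zeta),$$
where $t$ ranges over the residue class of the slot. Each sum has at most one nonzero term, so $\Phi_1$ is $\mathcal O(1)$-regular.

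**The later stages.** Let $\mathrm{clip}$ be a fixed smooth, compactly supported function that equals the identity on a symmetric interval containing all these values of $a$. Define $\chi$ on $\mathbb R^{D'}$ by the same radial formula as before. Each of the workers $2,\dots,n$ transforms every slot by
$$(p,a)\mapsto\Big(\frac{32}\tau\sum_{\alpha,l}\chi\Big(\frac{p-\mathsf p_{\alpha,l}}\tau\Big)(p-\mathsf p_{\alpha,l}),\ \ \mathrm{clip}(a)\sum_{\alpha,l}Y_{\alpha,l}\,\chi\Big(\frac{p-\mathsf p_{\alpha,l}}\tau\Big)\Big).$$
Worker $n$ then outputs $A$ times the sum of the twelve scalars. These maps depend only on $Y$. The bumps have disjoint supports, so the displayed map is bounded by $\mathcal O(1)$ and its first two derivatives by $\mathcal O(\tau^{-2})$. This proves item 3.

It remains to check that the pipeline computes (8). A slot with $a=0$ keeps the value zero. If $a\ne0$, then $\varphi_{t,v}(x)=1$ for the contributing record, so $p$ is exactly the address of $z^*_{t,v}(\zeta)$. Each later stage removes the leading term of the address, rescales the rest, and multiplies $a$ by the corresponding share. After $n-1$ stages the scalar equals $z^*_{t,v}(\zeta)\,\psi^*_{t,v}(x;\zeta)/A$. Summing over the slots, multiplying by $A$ and adding $r$ gives (8). ∎
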